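# Optimising CVaR Without Measuring It: The Sample Complexity of Portfolio Decisions under Light Tails with a Convex Limit Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to minimise the Conditional Value at Risk (CVaR) of a linear loss at a small tail level $\beta$. The log-density is only asymptotically homogeneous. Its degree is known and at least one, its limit set is convex, and its gradient approaches the limit at a power rate. For budget-constrained portfolios and fewer than $1/\beta$ samples, we determine the logarithm of the sample size needed for relative regret $\delta$, up to constant factors and an additive $\log(1/\delta)$. No smoothness of the limit set is required. The answer is governed by its local width at the point where the budget direction leaves it.

When the model allows polynomial prefactors in the density, estimating the optimal CVaR to relative error $o(1/\log(1/\beta))$ needs $\beta^{-1+o(1)}$ samples. In contrast, a decision with regret of that order can be learned from $\beta^{-o(1)}$ samples if and only if that point is an extreme point of the limit set. At a point of finite positive curvature, regret $1/\log(1/\beta)$ costs $\exp(\Theta(\sqrt{\log(1/\beta)}))$ samples.

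**Keywords:** Tail risks; Conditional Value at Risk; Sample complexity; Minimax regret; Limit sets

## 1. Problem Introduction

This paper asks whether a good decision about tail risk can be made from data too scarce to measure that risk. For a random vector $X\in\mathbb R^d$ and a loss $\ell(X,\theta)$, the CVaR at level $\beta$ and its optimal value are

$$C_\beta(\theta)=\min_{u\in\mathbb R}\big[u+\beta^{-1}E(\ell(X,\theta)-u)^+\big],\qquad c_\beta=\min_{\theta\in\Theta}C_\beta(\theta).\tag{1}$$

The inner minimum is attained at the Value at Risk (VaR), denoted $v_\beta(\theta)$ (Rockafellar & Uryasev (2000)). Except in Proposition 3.4, we take $\ell(x,\theta)=\theta^\top x$. Our main example is the budget set $\Theta_1=\{\theta:\theta^\top\mathbf 1=1\}$. Write

$$L=\log(1/\beta),\qquad \mathcal R(\theta)=C_\beta(\theta)/c_\beta-1 .$$

The relative accuracy $1/L$ is of particular interest. For exponential-type tails $c_\beta\asymp L$, so a relative error of $o(1/L)$ is the same as a vanishing absolute error.

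Sample average approximation needs of the order of $1/\beta$ observations, and its fragility is well documented (see Lim *et al.* (2011), Caccioli *et al.* (2018)). The paper *Overcoming the Sample Complexity Barrier in Risk Analytics with Debiased Learning*, henceforth [DL], proposes asymptotic homogeneity of the log-density as a way past this barrier. It states that a debiased estimate of $c_\beta$ has vanishing error with $\beta^{-o(1)}$ samples, provided the limiting shape is estimated faster than $n^{-1/4}$.

Under homogeneity that is only asymptotic, however, the limiting shape can be learned no faster than logarithmically. We show that once polynomial prefactors are allowed, no estimator of $c_\beta$ escapes the barrier. The stated aim of [DL] is nevertheless good *decisions*, and this leaves open whether decisions can escape it.

We answer this for every convex limit set. Data leave an undetectable error in the slope of the log-density. The value $c_\beta$ accumulates this error over the whole distance to the dangerous scenarios. A decision feels it only across the region that those scenarios occupy. Theorems 3.1 and 3.2 show that the width of this region determines the sample complexity on $\Theta_1$. Corollary 3.3 then gives a necessary and sufficient condition for breaking the barrier. The upper bound also holds for general convex feasible sets, and a qualitative version holds without convexity or linearity.

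The closest work on decisions is Deo & Murthy (2025), which extrapolates solutions of chance-constrained problems beyond the range of the data. Blanchet *et al.* (2024) derive related scaling laws. These are limit theorems, and we know of no earlier matching bounds on the sample size. That a portfolio can be optimal without its risk being known is classical for elliptical laws, where it follows from exact symmetry (McNeil *et al.* (2015)). Limit sets are central to geometric extreme value theory (Nolde & Wadsworth (2022), Wadsworth & Campbell (2024)).

Several of our tools are borrowed. Lower bounds obtained by altering a law beyond the sample range go back to Hall & Welsh (1984). Instance-wise regret bounds for expected losses appear in Chatterjee *et al.* (2016) and Yang & Yuan (2026). Second-order insensitivity of smooth, strongly convex programmes is standard (Bonnans & Shapiro (2000)). To dispense with smoothness and curvature, we adapt the affine normalisation of caps of convex bodies from Macbeath (1952) and Bárány & Larman (1988).

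## 2. Model Assumptions and Methodology

Fix $d\ge2$, $\alpha\ge1$, $\gamma>0$ and $\kappa\ge1$. The letters $c,C$ denote positive constants depending only on these four numbers, unless stated otherwise. We observe $n$ independent copies of $X$.

**Assumption 1.** *The density of $X$ is $f=\exp(-g^\alpha-\rho)$. The gauge $g$ is convex and positively homogeneous of degree one, with $|x|/\kappa\le g(x)\le\kappa|x|$. The remainder $\rho$ is locally Lipschitz, with*

$$|\nabla\rho(x)|\le\kappa(1+|x|)^{\alpha(1-\gamma)-1}\quad\text{a.e.}\tag{2}$$

This is the assumption of [DL] with a convex limit $g^\alpha$ and a rate for the gradient. The limit set is $K=\{g\le1\}$. The case $\gamma=1$ admits prefactors such as $(1+|x|^2)^k$. Normal inverse Gaussian laws have $\alpha=\gamma=1$, with $K$ an ellipsoid.

For $e$ with $g(e)=1$, define the *width* of $K$ at $e$ by

$$w_e(\lambda)=\max\{|y|:\ y\perp e,\ \ g(e+y)+g(e-y)\le2+\lambda\}.\tag{3}$$

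It is nondecreasing in $\lambda$ and at least $\lambda/(2\kappa)$. By convexity, $w_e(\lambda)/\lambda$ is nonincreasing. Let $w$ be the supremum of $w_e$ over those $e$ with $\inf_{\theta\in\Theta}\theta^\top e>0$. For $\Theta_1$ the only such point is $e=\mathbf 1/g(\mathbf 1)$.

For a target relative regret $\delta$, put

$$\Gamma=\frac{w(\lambda)}{\sqrt{\lambda\delta}},\qquad\text{where }\lambda=\max\{\delta,1/L\}.\tag{4}$$

Our rule estimates and then optimises. It uses $\alpha$, $\kappa$, $\beta$ and $\delta$, but not $g$ or $\gamma$.

1. Compute the kernel density estimate $\tilde f$ with kernel proportional to $(1-|x|)^+$ and bandwidth $n^{-1/(4d)}$. Put $r=(3\kappa)^{-1}(\tfrac1{20}\log n)^{1/\alpha}$.
2. With $\hat x=x/|x|$, let $\hat P$ have density $\hat f\propto e^{-\hat\varphi}$, where
$$\hat\varphi(x)=|x|^\alpha\,\frac{\log\tilde f(r\hat x)-\log\tilde f(2r\hat x)}{(2^\alpha-1)r^\alpha}.$$
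3. Fix $x_0$ with $|x_0|=r$ and calibrate the tail level as $\tilde\beta=\beta\hat f(x_0)/\tilde f(x_0)$. Set $\hat\beta=\tilde\beta$ if $\delta<1/L$, and $\hat\beta=e^{-1/\delta}$ otherwise.
4. Let $\hat\theta$ minimise over $\Theta$ the CVaR under $\hat P$ at level $\hat\beta$. Let $\hat c$ be the minimal CVaR under $\hat P$ at level $\tilde\beta$.

If a step is undefined, the output is arbitrary. For $\delta>1/L$ the rule deliberately optimises at a milder tail level than the one requested.

**Lemma 2.1.** *Suppose Assumption 1 holds and $n\ge C$. Put $\epsilon_n=(\log n)^{-\gamma}$ and $\nu_n=n^{-1/(5d)}$. With probability at least $1-1/n$, the function $\hat\varphi$ is continuous and*

$$|\hat\varphi-g^\alpha-\psi|\le\nu_n|x|^\alpha,\qquad |\psi|+|x||\nabla\psi|\le C\epsilon_n|x|^{\alpha},\tag{5}$$

*for a locally Lipschitz function $\psi$. On the same event, $\log(\tilde\beta/\beta)=o(\log n)$ uniformly over the model, and*

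$$|\log(f/\beta)-\log(\hat f/\tilde\beta)|\le C\epsilon_n|x|^\alpha\quad\text{for }|x|\ge r.\tag{6}$$

In the region that determines the CVaR, $|x|^\alpha\asymp L$. The fitted density may therefore be wrong there by a factor $\exp(C\epsilon_nL)$, which can be very large even when $\hat\theta$ is nearly optimal.

## 3. Key Results and Implementation

Proofs are given in the appendix.

**Theorem 3.1.** *Suppose Assumption 1 holds and the loss is linear. Let $\Theta$ be nonempty, closed and convex, with $0\notin\Theta$. Let $\delta\le c$ and $n\le1/\beta$. With probability at least $1-1/n$:*

*(i) if $\log n\ge C\big(\Gamma^{1/\gamma}+\log(1/\delta)\big)$, then $\mathcal R(\hat\theta)\le C\delta$;*

*(ii) if $\log n\ge C\delta^{-1/\gamma}$, then $|\hat c/c_\beta-1|\le\delta$.*

The converse holds near each individual gauge. Let $\mathcal P(g)$ consist of the laws that satisfy Assumption 1, with $2\kappa$ in place of $\kappa$, for a gauge of the form $(1-t)g(x)-b^\top x$, where $0\le t\le1/2$ and $b\perp\mathbf 1$. For $\Theta_1$, such a gauge has width $w/(1-t)$. So Theorem 3.1 holds uniformly on $\mathcal P(g)$.

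**Theorem 3.2.** *Let the loss be linear, let $\Theta=\Theta_1$, and let $g$ be any gauge as in Assumption 1. Fix $\sigma\in(0,1)$, on which $c$ may also depend. Suppose $\beta,\delta\le c$ and $3\le n\le\beta^{-(1-\sigma)}$.*

*(i) If $\log n\le c\,\Gamma^{1/\gamma}$, then every decision rule has regret at least $c\delta$ with probability at least $1/3$ under some law in $\mathcal P(g)$.*

*(ii) If $\log n\le c\,\delta^{-1/\gamma}$, then every estimator of $c_\beta$ has relative error above $\delta$ with probability at least $1/3$ under some law in $\mathcal P(g)$.*

Multiplying $\delta$ by a constant changes $\Gamma$ by at most a constant factor. Hence, below the barrier and up to the additive $\log(1/\delta)$,

$$\log n_{\rm decision}\asymp\Gamma^{1/\gamma},\qquad \log n_{\rm value}\asymp\delta^{-1/\gamma}.$$

Table 1 evaluates these for several geometries.

TABLE 1. Sample requirements on $\Theta_1$, with $e=\mathbf 1/g(\mathbf 1)$. The third column applies while its entry is below $cL$. Constants here depend on $g$.

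| Task and geometry at $e$ | Order of $w(\lambda)$ | Order of $\log n$ for $\delta\ge1/L$ | Samples for $\delta=1/L$, $\gamma=1$ |
|---|---|---|---|
| Value, any $K$ | not relevant | $\delta^{-1/\gamma}$ | at least $\beta^{-c}$ |
| Decision, $e$ not extreme | $1$ | $\delta^{-1/\gamma}$ | at least $\beta^{-c}$ |
| Decision, contact of order $q>1$ | $\lambda^{1/q}$ | $\delta^{-(1-1/q)/\gamma}$ | $\exp\Theta(L^{1-1/q})$ |
| Decision, finite positive curvature | $\lambda^{1/2}$ | $\delta^{-1/(2\gamma)}$ | $\exp\Theta(\sqrt L)$ |
| Decision, vertex of a polytope | $\lambda$ | at most $\log(1/\delta)$ | at most $L^{C}$ |

Call a procedure *accurate* if $L$ times its regret, or $L$ times its relative estimation error, tends to zero in probability as $\beta\to0$, uniformly on $\mathcal P(g)$.

**Corollary 3.3.** *Let the loss be linear, let $\Theta=\Theta_1$, and let $g$ be as in Assumption 1.*

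*(i) If $w(\lambda)=o(\lambda^{1-\gamma})$ as $\lambda\to0$, there is an accurate decision rule using $\beta^{-o(1)}$ samples. Otherwise there is none using at most $\beta^{-(1-\sigma)}$ samples, for any $\sigma\in(0,1)$.*

*(ii) For $\gamma=1$, this condition holds if and only if $\mathbf 1/g(\mathbf 1)$ is an extreme point of $K$.*

*(iii) For $\gamma\le1$ and any $\sigma\in(0,1)$, no accurate estimator of $c_\beta$ uses at most $\beta^{-(1-\sigma)}$ samples.*

At a point of finite positive curvature, the barrier for decisions is thus broken exactly when $\gamma>1/2$. The positive result persists, without a rate, for nonlinear losses and nonconvex limit sets.

**Proposition 3.4.** *Suppose Assumption 1 holds with $\gamma=1$, except that $g$ is only $\kappa$-Lipschitz rather than convex. Let $\Theta$ be compact, and let $\ell$ be continuous and positively homogeneous of degree one in $x$. Assume that $h(\theta)=\max_K\ell(\cdot,\theta)$ is positive on $\Theta$. Assume also that one point $e$ is the unique maximiser of $\ell(\cdot,\theta)$ on $K$ for every minimiser $\theta$ of $h$. Then, for each $\sigma\in(0,1)$, the rule with $n=\lfloor\beta^{-\sigma}\rfloor$ and $\hat\beta=\tilde\beta$ satisfies $L\mathcal R(\hat\theta)\to0$ in probability.*

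**Illustration:** Take $\alpha=\gamma=1$ and $\Theta=\Theta_1$. If the limit set is an ellipsoid, any sample size with $\sqrt L\ll\log n\ll L$ allows vanishing absolute regret. For those same sample sizes, the minimax absolute error in $c_\beta$ diverges. Now take independent Laplace marginals, the two-sided version of the experiment in [DL]. The budget direction meets a flat face of $K$, so guaranteeing vanishing absolute regret over $\mathcal P(g)$ needs $\beta^{-1+o(1)}$ samples.

**Conclusion:** When polynomial prefactors are allowed, asymptotic homogeneity does not remove the barrier for measuring CVaR. For budget-constrained portfolios with a convex limit set, it removes the barrier for optimising CVaR precisely at extreme points. Our constants depend on the dimension. Matching bounds for nonlinear losses and nonconvex limit sets remain open.

## Appendix. Proofs

### Preliminaries

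Write $h(\theta)=\max_{y\in K}\theta^\top y$, so that $h(\theta)\ge|\theta|/\kappa$. The gauge $g$ is $\kappa$-Lipschitz. Integrating (2) along rays and using $\int f=1$ gives

$$|\rho|\le t\,g^\alpha+C_t\quad\text{for every }t>0.\tag{7}$$

Suppose $R$ is locally Lipschitz with $|\nabla R(x)|\le\epsilon|x|^{\alpha-1}$ outside a centred ball. Joining two points outside that ball by a circular arc and a radial segment gives

$$|R(x)-R(x')|\le C\epsilon\max(|x|,|x'|)^{\alpha-1}|x-x'|.\tag{8}$$

*Proof of Lemma 2.1.* On $\{|x|\le3r\}$ we have $g^\alpha\le\frac1{20}\log n$. Hence $f\ge n^{-1/8}$ there by (7), and $\log f$ is $C\log n$-Lipschitz. On $\{|x|\le2r\}$ this gives $E\tilde f/f=1+O(n^{-1/(4d)}\log n)$.

The terms averaged in $\tilde f$ are bounded by $Cn^{1/4}$ and are $Cn^{1/2}$-Lipschitz. Hoeffding's inequality on a grid of mesh $1/n$ gives $|\tilde f-E\tilde f|\le n^{-1/4}\log n$ on this ball, with probability at least $1-1/n$. On that event, $|\log\tilde f-\log f|\le\nu_n$ on the ball.

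Now (5) follows from (2), with

$$\psi(x)=|x|^\alpha\frac{\rho(2r\hat x)-\rho(r\hat x)}{(2^\alpha-1)r^\alpha}.$$

The normalising constant of $\hat f$ lies in $[c,C]$. So $|\log(\tilde\beta/\beta)|\le C+C\epsilon_nr^\alpha+|\rho(x_0)|=o(\log n)$.

Finally, up to an error of $\nu_n$, the difference in (6) is the increment of $\hat\varphi-g^\alpha-\rho$ from $x_0$ to $x$. Apply (5) to $\hat\varphi-g^\alpha$ and (8) to $\rho$. Convexity of $g$ was used only through its Lipschitz constant. ∎

**Lemma A.1.** *(a) Let a law have density $e^{-g^\alpha-R}$ with $|R|\le t(T+g^\alpha)$, where $t\le1/10$ and $T\ge C_t$. For $\theta\ne0$, its VaR $v$ at level $e^{-T}$ is positive and satisfies $|(v/h(\theta))^\alpha-T|\le3tT$.*

*(b) Let $f'\propto e^{-\Phi}$ be a probability density, where $\Phi\ge g^\alpha/2$ is homogeneous of degree $\alpha$. Suppose $|\log(f/\beta)-\log(f'/\beta')|\le\epsilon|x|^\alpha$ for $|x|\ge r_0$, where $\epsilon\le c$ and $C\le r_0\le v_\beta(\theta)/|\theta|$. Then the VaR and CVaR of $\theta$ under $(f,\beta)$ are $1+O(\epsilon)$ times those under $(f',\beta')$.*

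*Proof.* (a) The half-space $\{\theta^\top x\ge zh(\theta)\}$ lies in $\{g\ge z\}$. It also contains half of a unit ball centred at a point with $g=z$. For $z\ge1$, its probability therefore lies between

$$c\,e^{-tT-(1+t)(z+\kappa)^\alpha}\quad\text{and}\quad Cz^de^{tT-(1-t)z^\alpha}.$$

Take $z^\alpha=(1\mp3t)T$.

(b) Dilating $f'$ by $1+t$ raises its logarithm by at least $ct|x|^\alpha$ on $\{|x|\ge r_0\}$. Dilating by $1-t$ lowers it by at least as much. With $t=C\epsilon$, the function $f/\beta$ lies between these two dilates of $f'/\beta'$ on that region. So, for all $p\in(0,1]$, the VaRs at levels $p\beta$ and $p\beta'$ have ratio in $[1-t,1+t]$. Integrating over $p$ gives the claim for CVaR. ∎

### Local coordinates

Fix $e$ with $g(e)=1$. Let $H=\{\theta:\theta^\top e=1\}$, and let $\Pi$ be the orthogonal projection onto $e^\perp$. For $A\ge1$, call $\theta\in H$ *$A$-balanced at scale $\lambda$* if the section

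$$D=\{z\in\theta^\perp:\ g(e+z)\le1+\lambda\}$$

satisfies $-D\subset AD$. In Lemmas A.2, A.3 and A.5, constants may depend on $A$.

**Lemma A.2.** *(a) If $\lambda<1/d$, some $\theta\in H$ is $d$-balanced at scale $\lambda$.*

*(b) Let $\theta$ be $A$-balanced at scale $\lambda\le c$. There is a linear bijection $B:\mathbb R^{d-1}\to\theta^\perp$ with the following properties. The image $\mathcal E$ of the unit ball satisfies $\mathcal E\subset D\subset C\mathcal E$. In the coordinates $\xi=(s,\zeta)$ given by*

$$y=(1+\lambda s)e+B\zeta,$$

*the convex function $V(\xi)=(g(y)-1)/\lambda$ is $\kappa^2$-Lipschitz in $s$, is at least $-C|\xi|$, and satisfies*

$$V\le s+|\zeta|\quad\text{if }|\zeta|\le\tfrac12,\ \lambda s\ge-\tfrac12,\tag{9}$$

$$V\ge c|\xi|-C\quad\text{on }\Omega=\{s\ge-c(1+|\zeta|)\}.\tag{10}$$

*Moreover, $1\le h(\theta)\le1+C\lambda$ and $\|B\|\asymp\|\Pi B\|\asymp w_e(\lambda)$.*

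*Proof.* (a) We use two classical facts (see Bonnesen & Fenchel (1934)). Every interior point of a convex body is the centroid of some hyperplane section. A $k$-dimensional convex body $D$ with centroid $0$ satisfies $-D\subset kD$.

Apply these to the point $e$ of $(1+\lambda)K$. If the hyperplane contained the origin, then $-e\in D$ and hence $e/d\in D$, contradicting $\lambda<1/d$. So its normal can be scaled to lie in $H$.

(b) John's ellipsoid of $D\cap(-D)$ gives $\mathcal E\subset D\subset A'\mathcal E$ with $A'=A\sqrt d$. The convex function $V_0(\zeta)=V(0,\zeta)$ vanishes at $0$. It is at most $1$ on the unit ball and at least $1$ on the sphere of radius $A'$. Hence $V_0\le|\zeta|$ on the unit ball, and everywhere

$$V_0\ge\max\{-|\zeta|,\ |\zeta|/A'-A'-1\}.$$

For $1+\lambda s>0$, homogeneity gives

$$V(s,\zeta)=s+(1+\lambda s)V_0\Big(\frac{\zeta}{1+\lambda s}\Big)\ge s+\frac{|\zeta|}{A'}-(1+\lambda s)(A'+1).\tag{11}$$

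This proves (9), and it proves (10) for $s\ge0$. The Lipschitz bound in $s$ follows from $|e|\le\kappa$. It extends (10) to $\Omega$ and gives $V\ge-C|\xi|$. Since $g\ge1-C\lambda$ on $\{s=0\}$, we obtain the bound on $h(\theta)$, and thus $|\theta|\le2\kappa$.

Let $y_0$ attain (3). As $|y_0|\le C$, the vector $y_1=cy_0$ has $|\theta^\top y_1|\le1/2$, and it is still feasible in (3). Write $y_1=\lambda se+B\zeta$. Then $V(\xi)+V(-\xi)\le1$, so (11) gives $|\zeta|\le C$. Since $y_1=\Pi B\zeta$, we get $w_e(\lambda)\le C\|\Pi B\|$.

Conversely, let $|\zeta|\le c$. Then $\Pi B\zeta=\lambda se+B\zeta$ with $|\lambda s|\le1/2$, and (9) shows that this vector is feasible in (3). Hence $\|\Pi B\|\le Cw_e(\lambda)$. Finally, $z=\Pi z-(\theta^\top\Pi z)e$ on $\theta^\perp$, so $\|B\|\le C\|\Pi B\|$. ∎

### CVaR in local coordinates

Call a law with continuous density $e^{-g^\alpha-R}$ *$(T,\epsilon)$-regular* if $|R|\le(T+g^\alpha)/10$ and

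$$|R(\tau y)-R(\tau e)|\le\epsilon\,g(y)^{\alpha-1}(1+T|y-e|)\tag{12}$$

whenever $T/2\le\tau^\alpha\le2T$, $g(e)=1$ and $g(y)\ge1/2$.

Throughout this subsection the law is $(T,\epsilon)$-regular, the tail level is $e^{-T}$, and regret is measured on $H$. We put

$$m=T\lambda,\qquad \eta=\epsilon\,w_e(\lambda)/\lambda .$$

We assume that $m\ge1/2$ and that $\lambda$ and $\eta$ are below sufficiently small constants. Note that $\epsilon\le2\kappa\eta$.

Let $\theta$ be $A$-balanced at scale $\lambda$, and let $\tau$ be its VaR. By Lemmas A.1(a) and A.2, $\tau^\alpha\in[T/2,2T]$. Write $X=\tau y$, and let $\mu$ be $e^T$ times the law of $\xi$. Since $\mu(s\ge0)=1$, its density is $e^{-U}/Z$, where

$$U=\tau^\alpha(g(y)^\alpha-1)+R(\tau y)-R(\tau e),\qquad Z=\int_{s\ge0}e^{-U}d\xi .$$

We have $|y-e|\le Cw_e(\lambda)|\xi|$. Therefore, wherever $g(y)\ge1/2$, (12) gives

$$U=mG\,\big[V+O(\eta(1+|\xi|))\big],\qquad G=\frac{\tau^\alpha}{T}\,\frac{g(y)^\alpha-1}{g(y)-1}\asymp g(y)^{\alpha-1}.\tag{13}$$

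By (10), this applies on $\Omega$, where the bracket is at least $c(1+|V|+|\xi|)-C$. Since $G$ is bounded when $V$ is bounded,

$$U\ge m(cQ-C)\ \text{ on }\Omega,\qquad\text{where }Q=g(y)^{\alpha-1}(1+|V|+|\xi|)\ge c|\xi|.\tag{14}$$

By (9), $U\le Cm$ on $\{|s|\le1,\ |\zeta|\le1/2\}$. It follows that $e^{-Cm}\le Z\le e^{Cm}$.

The map $\theta'\mapsto a=B^\top\theta'/\lambda$ is an affine bijection from $H$ to $\mathbb R^{d-1}$ sending $\theta$ to $0$. The loss of $\theta'$ is $\tau[1+\lambda(s+a^\top\zeta)]$. Its CVaR is therefore $\tau[1+\lambda J(a)]$, where

$$J(a)=\min_uF(u,a),\qquad F(u,a)=u+\int(s+a^\top\zeta-u)^+d\mu .$$

The minimiser $u(a)$ satisfies $u(a)\le J(a)$ and $\mu\{s+a^\top\zeta\ge u(a)\}=1$.

**Lemma A.3.** *We have $J(0)\le C$, and $u(a)\ge|a|/4-C$ for all $a$. Consequently*

$$\mathcal R(\theta')\asymp\lambda\,(J(a)-\min J).\tag{15}$$

*In particular $\mathcal R(\theta)\le C\lambda$. Any $\theta'\in H$ with $\mathcal R(\theta')\le\lambda$ satisfies $|\theta'^\top z|\le C\lambda$ for all $z\in D$.*

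*Proof.* For a large constant $k$, (14) gives

$$J(0)=\int_{s\ge0}s\,d\mu\le k+e^{Cm}\int_{|\xi|\ge k}|\xi|e^{-cm|\xi|}d\xi\le C.$$

Suppose $u(a)<|a|/4-k-1$. Then the tail half-space of $a$ contains

$$\{-k-1\le s\le-k,\quad |\zeta|\le1/2,\quad a^\top\zeta\ge|a|/4\},$$

which has volume at least $c$. On this set $-Ck\le V\le-k+1/2$, so (13) gives $U\le-cmk$ once $\lambda$ is small. Its $\mu$-mass is thus at least $ce^{cmk-Cm}$. For a large constant $k$ this exceeds $1$ for all $m\ge1/2$, a contradiction.

Hence $|\min J|\le C$, which gives (15) and the bound on $\mathcal R(\theta)$. Finally, $\mathcal R(\theta')\le\lambda$ forces $J(a)\le C$ and so $|a|\le C$. Now use $D\subset C\mathcal E$. ∎

**Lemma A.4.** *There is a constant $A_0$ such that, if $m\le2$, every CVaR minimiser on $H$ is $A_0$-balanced at scale $\lambda$.*

*Proof.* Use the coordinates of a $d$-balanced decision. By Lemma A.3, an optimal $a$ has $|a|+|u(a)|\le C$. Its section is a linear image of the convex set

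$$S=\{\zeta:\ V(-a^\top\zeta,\zeta)\le1\}.$$

By (9), $S$ contains a centred ball of radius $c$. It suffices to show that $S$ lies in a centred ball of constant radius.

Suppose $S$ contains a point of norm $k\ge1$. The convex hull $S'$ of that point and the small ball has volume at least $ck$. Consider the slab

$$\{\zeta\in S',\quad u(a)\le s+a^\top\zeta\le u(a)+1\},$$

which lies in the tail half-space. On it $|\xi|\le Ck$ and $-Ck\le V\le C$, the upper bound coming from the Lipschitz property in $s$.

If $\lambda k$ and $\eta k$ are small, (13) gives $U\le C$ on the slab, with $C$ independent of $k$. The slab then has $\mu$-mass at least $ck$. This is impossible for a large constant $k$. ∎

**Lemma A.5.** *Let $m\le2$, and put $\bar\zeta=\int_{s\ge0}\zeta\,d\mu$.*

*(a) If $\theta$ is optimal, then $\bar\zeta=0$ and $J(a)-J(0)\le C|a|^2$ for $|a|\le c$.*

*(b) If $|\bar\zeta|\le c$, then $J$ has a unique minimiser $a^*$. It satisfies $|a^*|\asymp|\bar\zeta|$ and $J(a)-J(a^*)\ge c\min\{1,|a-a^*|^2\}$.*

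*(c) Let a second law be $(T',\epsilon)$-regular, with $T'\lambda\in[1/2,2]$. Define $\tau',U',Z',\bar\zeta'$ for it at level $e^{-T'}$, using the same $\theta$ and $B$. If $|\tau'/\tau-1|\le\epsilon$, then $|\log(Z'/Z)|+|\bar\zeta'-\bar\zeta|\le C\eta$.*

*Proof.* The convex function $F$ has $\nabla F(0,0)=(0,\bar\zeta)$. For $|u|+|a|\le c$, the tail half-space lies in $\Omega$, so (14) permits a second differentiation:

$$\nabla^2F(u,a)=Z^{-1}\int\binom{-1}{\zeta}\binom{-1}{\zeta}^{\!\top}e^{-U(u-a^\top\zeta,\,\zeta)}\,d\zeta .$$

The weight is at most $Ce^{-c|\zeta|}$, and it is at least $c$ for $|\zeta|\le1/2$. Hence $cI\preceq\nabla^2F\preceq CI$ on this neighbourhood. This gives (a).

For (b), the same bounds give a unique minimiser $(u^*,a^*)$ of norm at most $C|\bar\zeta|$, and they give the growth estimate. Moreover $(0,\bar\zeta)+\mathsf H(u^*,a^*)=0$ for an averaged Hessian $\mathsf H$. The first row gives $|u^*|\le C|a^*|$. The remaining rows then give $|\bar\zeta|\le C|a^*|$.

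For (c), the definition of $U$ and (12) give $|U-U'|\le C\eta Q$ on $\{s\ge0\}$. By (14), on that set

$$|e^{-U}-e^{-U'}|\le C\eta\,Qe^{-cQ}\le C\eta\, e^{-c|\xi|}.$$

Integrate against $1$ and $|\zeta|$, and use $Z,Z'\asymp1$. ∎

### Proof of Theorem 3.1

Work on the event of Lemma 2.1. Since $\log n\le L$, Lemma A.1(a) gives $r\le v_\beta(\theta)/|\theta|$. By (6) and Lemma A.1(b), the VaR and CVaR under $(f,\beta)$ are $1+O(\epsilon_n)$ times those under $(\hat f,\tilde\beta)$, for every $\theta\ne0$. This proves (ii).

*Reduction to a hyperplane.* The objective minimised by $\hat\theta$ is convex, positively homogeneous and positive away from $0$. It has a subgradient $e$ at $\hat\theta$ with $\theta^\top e\ge\hat\theta^\top e>0$ on $\Theta$. Rescale $e$ and $\Theta$ so that $g(e)=\hat\theta^\top e=1$.

Then $w_e\le w$, and $\hat\theta$ also minimises its objective on $H$. By homogeneity, $\min_\Theta C_\beta\ge\min_HC_\beta$. It therefore suffices to bound the regret on $H$. The lemmas above are deterministic and uniform in $e$, so the dependence of $e$ on the data is harmless.

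*Regularity.* Put $\epsilon=C\epsilon_n$. By (2), (7) and (8), the true law is $(L,\epsilon)$-regular.

The law $\hat P$ is $(T,\epsilon)$-regular whenever $C\le T\le\epsilon_n/\nu_n$. Indeed, (8) handles $\psi$, and the other error in (5) contributes at most

$$C\nu_nTg(y)^\alpha\le C\epsilon_ng(y)^{\alpha-1}(1+\kappa|y-e|)$$

to (12). The hypothesis $\log n\ge C\log(1/\delta)$ ensures that $2/\delta\le\epsilon_n/\nu_n$.

With $\lambda$ as in (4), the hypothesis $\log n\ge C\Gamma^{1/\gamma}$ gives

$$\eta\le\epsilon\,\Gamma\sqrt{\delta/\lambda}\le c\sqrt{\delta/\lambda}\le c.$$

*Case $\delta\ge1/L$.* Here $\lambda=\delta$. Lemma A.4, applied to $\hat P$ with $T=1/\delta$, shows that $\hat\theta$ is $A_0$-balanced. Lemma A.3, applied to the true law with $T=L$, gives $\mathcal R(\hat\theta)\le C\delta$.

*Case $\delta<1/L$.* Here $\lambda=1/L$. By Lemma A.4 the true minimiser on $H$ is $A_0$-balanced. In its coordinates $\bar\zeta=0$.

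Apply Lemma A.5(c) to $\hat P$ with $T'=\log(1/\tilde\beta)\in[L/2,2L]$. The comparison of VaRs above supplies $|\tau'/\tau-1|\le\epsilon$, so $|\bar\zeta'|\le C\eta$. By Lemma A.5(b), the coordinate of $\hat\theta$ has norm at most $C\eta$. Lemma A.5(a) and (15) give $\mathcal R(\hat\theta)\le C\lambda\eta^2\le C\delta$. ∎

### Proof of Theorem 3.2

Put $e=\mathbf 1/g(\mathbf 1)$, and rescale $\Theta_1$ to $H$.

*Two indistinguishable laws.* Let $N=\max\{\log n,N_0\}$, where $N_0$ is a large constant depending on $\sigma$. For small $\beta$ we have $N\le(1-\sigma)L$. Suppose that

$$\epsilon\le c_\sigma N^{-\gamma}.\tag{16}$$

Let $g_1$ be either $(1-\epsilon)g$, or $g-b^\top x$ with $b\perp e$ and $|b|=\epsilon$. In both cases $|\nabla(g_1^\alpha-g^\alpha)|\le C\epsilon|x|^{\alpha-1}$.

Let $\chi$ equal $0$ below $(1+\sigma/4)N$, equal $1$ above $(1+\sigma/2)N$, and be linear in between. Define laws $P_0,P_1,P_*$ by the densities

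$$f_0=\frac{e^{-g^\alpha}}{M_0},\qquad f_1=\frac{e^{-g^\alpha-\chi(g^\alpha)(g_1^\alpha-g^\alpha)}}{M_1},\qquad f_*=\frac{e^{-g_1^\alpha}}{M_*}.$$

The normalising constants have ratios $1+O(\epsilon)$.

Relative to the gauge $g_1$, the remainder of $f_1$ is constant for $|x|^\alpha\ge CN$. Elsewhere its gradient is at most $C_\sigma\epsilon|x|^{\alpha-1}$. So (16) gives $P_0,P_1\in\mathcal P(g)$.

The numerators of $f_0$ and $f_1$ agree on $\{g^\alpha\le(1+\sigma/4)N\}$. Hence

$$\mathrm{TV}(P_0,P_1)\le CN^de^{-(1-C\epsilon)(1+\sigma/4)N}\le\frac1{3n}.$$

The laws of the two samples are within $1/3$ in total variation. It is therefore enough to show that no output is acceptable under both laws.

Put $\beta_*=\beta M_1/M_*$. Apply Lemma A.1(a) to $P_*$, with gauge $g_1$ and $t=\sigma/20$. It shows that every tail half-space of $P_*$ at level $\beta_*$ lies in $\{g^\alpha\ge(1-\sigma/2)L\}$. On that set $f_1/\beta=f_*/\beta_*$. Thus $(P_1,\beta)$ and $(P_*,\beta_*)$ have identical CVaR functions.

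Below we take $\epsilon=3\delta$ for (ii) and $\epsilon\asymp1/\Gamma$ for (i). In each case the hypothesis on $\log n$ implies (16).

*Part (ii).* Take $g_1=(1-3\delta)g$. Then $P_*$ is the dilate of $P_0$ by $(1-3\delta)^{-1}$, and $\beta_*\le\beta$. So $c_\beta(P_1)\ge c_\beta(P_0)/(1-3\delta)$. No number is within relative error $\delta$ of both values.

*Part (i) for $\delta\ge1/L$.* Let $\theta$ be $d$-balanced for $g$ at scale $\lambda=\delta$, with section $D$ and map $B$. Take $g_1=g-b^\top x$, choosing $b$ so that $|B^\top b|=\epsilon\|\Pi B\|$.

The map $Sz=z+(b^\top z)e$ sends $\theta^\perp$ onto $(\theta-b)^\perp$. With $t=b^\top z=b^\top Sz$ and $|t|\le1/2$,

$$g_1(e+Sz)-1=(1+t)\Big[g\Big(e+\frac z{1+t}\Big)-1\Big].$$

Let $D_1$ be the section for $g_1$ and $\theta-b$. Both sections have radius at most $C$, so $|t|\le1/2$ whenever $z\in D$ or $Sz\in D_1$. The identity and convexity then give $\frac12SD\subset D_1\subset2SD$. Hence $\theta-b$ is $4d$-balanced for $g_1$.

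Each of $P_0$ and $P_*$ is regular, with zero perturbation, relative to its own gauge. Suppose $\theta'$ has regret at most $\delta$ under both. Lemma A.3 gives, for all $z\in D/2$,

$$|b^\top z|=|\theta'^\top Sz-\theta'^\top z|\le C\delta.$$

By the choice of $b$, this implies $\epsilon w(\delta)\le C\delta$. It fails for $\epsilon=C_1/\Gamma$ when the constant $C_1$ is large.

*Part (i) for $\delta<1/L$.* Now $\lambda=1/L$. Use the coordinates of the $P_0$-optimal decision, which is $A_0$-balanced and has $\bar\zeta=0$. Choose $b$ as above, with $\epsilon=c_1/\Gamma$ for a small constant $c_1$. Put $q=B^\top b/\lambda$, so that

$$|q|\asymp c_1\sqrt{\delta/\lambda},\qquad \epsilon\le C|q|.$$

Regard $P_*$ as a $(\log(1/\beta_*),C\epsilon)$-regular law relative to $g$, and mark its local quantities with a star. Lemma A.1(b) gives $\tau_*/\tau=1+O(\epsilon)$. Lemma A.5(c) then gives $|\bar\zeta_*|+|\log(Z_*/Z)|\le C|q|$. We claim that also $|\bar\zeta_*|\ge c|q|$.

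With a common Jacobian factor $j$,

$$\beta=j\tau^de^{-\tau^\alpha}Z/M_0=j\tau_*^de^{-\tau_*^\alpha}Z_*/M_1 .$$

Taking logarithms gives $|\tau_*^\alpha-\tau^\alpha|\le C|q|$.

Now $U_*=\tau_*^\alpha(g_1(y)^\alpha-1)$, where $g_1(y)=g(y)-\lambda q^\top\zeta$. Put $\tilde U=(\tau/\tau_*)^\alpha U_*$. On $\{s\ge0\}$ it obeys (14) and $|\tilde U-U_*|\le C|q|Q/L$.

By the mean value theorem, $\tilde U=U-W\,q^\top\zeta$ for a positive function $W$. This function is of constant order on $\{0\le s\le1,\ |\zeta|\le1/2\}$. Since $\bar\zeta=0$,

$$Z_*\,q^\top\bar\zeta_*=\int_{s\ge0}q^\top\zeta\,\big(e^{Wq^\top\zeta}-1\big)e^{-U}d\xi+O(|q|^2/L).$$

The integrand is nonnegative, and the set just mentioned contributes at least $c|q|^2$. The claim follows for large $L$.

By Lemma A.5(b), the two optimal decisions are at distance at least $c|q|$ in the coordinate $a$. By that lemma and (15), every decision has regret at least $c\lambda|q|^2\ge c\delta$ under one of the two laws. ∎

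### Proof of Corollary 3.3

For $\delta=t/L$ with $t\le1$, we have $\Gamma=Lw(1/L)/\sqrt t$.

If $w(\lambda)=o(\lambda^{1-\gamma})$, let $t\to0$ slowly enough that $\Gamma^{1/\gamma}+\log(1/\delta)=o(L)$, and apply Theorem 3.1(i). Otherwise $Lw(1/L)\ge c'L^\gamma$ along a sequence $L\to\infty$, for some $c'>0$. For a small fixed $t$ we then have $c\Gamma^{1/\gamma}\ge L$, and Theorem 3.2(i) applies. Part (iii) follows in the same way from Theorem 3.2(ii).

For (ii), compactness shows that $w(\lambda)\not\to0$ exactly when $g(e+y)+g(e-y)=2$ for some nonzero $y\perp e$. In that case $e$ is a proper convex combination of the distinct points $(e\pm y)/g(e\pm y)$ of $K$.

Conversely, suppose $e\pm z\in K$ with $z\ne0$. Then $g$ is linear on the two-dimensional cone spanned by $e\pm z$. This cone contains $e\pm y$ for some nonzero $y\perp e$. ∎

### Proof of Proposition 3.4

Constants here may depend on the whole problem and on $\sigma$. Work on the event of Lemma 2.1, and write $x=L^{1/\alpha}y$. Put

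$$\Delta(y)=\log(f(x)/\beta)-\log(\hat f(x)/\tilde\beta).$$

Since $L\epsilon_n=O(1)$ and $L\nu_n\to0$, the bounds (2), (5) and (6) give $\Delta(e)=O(1)$. They also give $|\Delta(y)-\Delta(e)|\le C|y-e|+o(1)$ near $e$.

Let $f'$ be the dilate of $\hat f$ by $1+\Delta(e)/(\alpha L)$. It has the same optimal decisions as $\hat f$. Near $e$, the dilation adds $\Delta(e)g(y)^\alpha+o(1)$ to the log-density. As $g(e)=1$,

$$|\log(f/\beta)-\log(f'/\tilde\beta)|\le C|y-e|+o(1)\quad\text{near }e.\tag{17}$$

Both log-densities equal $-(1+o(1))Lg(y)^\alpha+o(L)$, and $\log(1/\tilde\beta)\sim L$. Hence both VaRs equal $(h(\theta)+o(1))L^{1/\alpha}$, uniformly in $\theta$. The upper bound uses $\ell\le h(\theta)g$. The lower bound uses a small ball around a maximiser and the uniform continuity of $\ell$.

Each tail event meets a ray in a half-line or not at all. On that half-line, the radial density has logarithmic derivative at most $-cL^{1-1/\alpha}$. So, under both laws, CVaR exceeds VaR by $O(L^{1/\alpha-1})$. In particular, $h(\theta)\to\min h$ along the true optimal decisions and along $\hat\theta$.

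Take either of these sequences, and let $u$ be either VaR. Fix a small $t>0$. By compactness and the uniqueness of $e$, points with $\ell(x,\theta)\ge u$ and $|y-e|\ge t$ eventually have $g(y)\ge1+c_t$. They contribute an exponentially small amount to the objective in (1) under either law. On the remaining points, (17) shows that the two integrands have ratio $1+O(t)+o(1)$.

Evaluate each objective at the VaR of the other law, and then let $t\to0$. This shows that the two CVaRs differ by $o(L^{1/\alpha-1})$ along both sequences. Since $\hat\theta$ is optimal for $(f',\tilde\beta)$, we obtain $C_\beta(\hat\theta)-c_\beta=o(L^{1/\alpha-1})$. Dividing by $c_\beta\asymp L^{1/\alpha}$ completes the proof. ∎

## References

[DL] *Overcoming the Sample Complexity Barrier in Risk Analytics with Debiased Learning.* Manuscript.

Bárány, Imre, & Larman, David G. 1988. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, **35**(2), 274–291.

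Blanchet, Jose, Jorritsma, Joost, & Zwart, Bert. 2024. Optimization under rare events: scaling laws for linear chance-constrained programs. *arXiv preprint.*

Bonnans, J. Frédéric, & Shapiro, Alexander. 2000. *Perturbation Analysis of Optimization Problems.* Springer.

Bonnesen, Tommy, & Fenchel, Werner. 1934. *Theorie der konvexen Körper.* Springer.

Caccioli, Fabio, Kondor, Imre, & Papp, Gábor. 2018. Portfolio optimization under expected shortfall: contour maps of estimation error. *Quantitative Finance*, **18**(8), 1295–1313.

Chatterjee, Sabyasachi, Duchi, John, Lafferty, John, & Zhu, Yuancheng. 2016. Local minimax complexity of stochastic convex optimization. *In: Advances in Neural Information Processing Systems.*

Deo, Anand, & Murthy, Karthyek. 2025. The scaling behaviors in achieving high reliability via chance-constrained optimization. *arXiv preprint arXiv:2504.07728.*

Hall, Peter, & Welsh, Alan H. 1984. Best attainable rates of convergence for estimates of parameters of regular variation. *The Annals of Statistics*, **12**(3), 1079–1084.

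Lim, Andrew E. B., Shanthikumar, J. George, & Vahn, Gah-Yi. 2011. Conditional value-at-risk in portfolio optimization: Coherent but fragile. *Operations Research Letters*, **39**(3), 163–171.

Macbeath, A. M. 1952. A theorem on non-homogeneous lattices. *Annals of Mathematics*, **56**(2), 269–293.

McNeil, Alexander J., Frey, Rüdiger, & Embrechts, Paul. 2015. *Quantitative Risk Management: Concepts, Techniques and Tools.* Princeton University Press.

Nolde, Natalia, & Wadsworth, Jennifer L. 2022. Linking representations for multivariate extremes via a limit set. *Advances in Applied Probability*, **54**(3), 688–717.

Rockafellar, R. Tyrrell, & Uryasev, Stanislav. 2000. Optimization of Conditional Value-at-Risk. *Journal of Risk*, **2**, 21–42.

Wadsworth, Jennifer L., & Campbell, Ryan. 2024. Statistical inference for multivariate extremes via a geometric approach. *Journal of the Royal Statistical Society, Series B*, **86**(5), 1243–1265.

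Yang, Hanbo, & Yuan, Ming. 2026. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. *arXiv preprint arXiv:2611.25007.*
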